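# Spectral Dimension Determines How Many Coupled Value Functions Detect Partial Observability

Claude

*Autonomous unpublished manuscript*

## Abstract

A general value discrepancy (GVD) compares the Monte Carlo and temporal-difference estimates of a general value function. It is known to detect any partial observability when episodes have bounded length. We ask what is needed when an agent can wander indefinitely. We let $k$ value functions bootstrap from one another through a $k\times k$ discount, and consider large environments whose effective MDP diffuses with spectral dimension $d$. If $k(d-2)>2$, vanishing discrepancies rule out partial observability at the scale of the environment. If $k(d-2)<2$, all discrepancies can be exactly zero in its presence. For gridworlds we also settle the case of equality: one value function suffices in dimension four and above, exactly two are needed in dimension three, and no number suffices in dimensions one and two. On fractal mazes every number occurs. The upper bound rests on a general uniqueness theorem for random paths that visit no point more than $k$ times.

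## 1 Introduction

Temporal-difference (TD) learning treats observations as Markov, and Monte Carlo (MC) regression does not. Allen et al. (2024) turned their disagreement into a signal for learning memory. Koepernik et al. (2025) extended this signal to arbitrary features and observation-dependent discounts. Their Theorem 6 shows that the resulting GVDs all vanish only if the observations are Markov.

That theorem assumes a deterministic bound on episode length, and the assumption plays a specific role. Scalar discounts commute, so their product records which observations occurred but forgets their order. With bounded episodes, zero discrepancy forces the observation graph to be acyclic, and the order can then be recovered. An agent exploring a maze has no such graph.

Order can also be recorded by discounts that do not commute. A $k\times k$ discount corresponds to $k$ value functions that bootstrap from one another, and it can still be learned by TD. *How large must $k$ be?* We answer this for partial observability that persists at the scale of the whole environment. We make three contributions.

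(1) We prove that $k\times k$ discounts determine the law of a continuous process that visits no point more than $k$ times and visits its typical points once.

(2) For every $k$, we construct finite POMDPs that hide a large-scale parity check from all $k\times k$ discounts, using places that are visited $k+1$ times.

(3) We show that the two results meet at $k(d-2)=2$. The threshold depends only on the observed one-step dynamics, and no bound on the number of hidden states is required.

## 2 Background

Fix a finite POMDP and a policy, with any memory included in the observation. We consider a continuing task in stationarity. Stopping it with a fixed probability per step makes it episodic and only multiplies every discount by a constant.

Let $P_{\mathrm{MC}}$ be the law of the observations $\omega_0,\omega_1,\ldots\in\Omega$, and let $\nu$ be the law of $\omega_0$. The *effective MDP* under this policy is the stationary Markov chain with the same law of $(\omega_0,\omega_1)$. We denote its law by $P_{\mathrm{TD}}$ and its $n$-step transition probabilities by $p_n$, and put
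$$q_n(x,y)=p_n(x,y)/\nu(y).$$
The observations are Markov exactly when $P_{\mathrm{MC}}=P_{\mathrm{TD}}$.

## 3 Coupled Value Discrepancies

**Matrix-valued discounting.** Take $f\colon\Omega\to\mathbb R^k$ and $\Gamma\colon\Omega\to\mathbb R^{k\times k}$ with all operator norms $\|\Gamma(\omega)\|<1$. For $\bullet\in\{\mathrm{MC},\mathrm{TD}\}$, define
$$V_\bullet(\omega)=\mathbb E_\bullet\Big[\sum_{n\ge0}\Gamma(\omega_0)\cdots\Gamma(\omega_{n-1})f(\omega_n)\,\Big|\,\omega_0=\omega\Big].$$
Then $V_{\mathrm{MC}}$ is the regression target, while $V_{\mathrm{TD}}$ is the unique solution of
$$V(\omega)=f(\omega)+\Gamma(\omega)\,\mathbb E[V(\omega_1)\mid\omega_0=\omega].$$
The *GVD of order $k$* is $\Lambda_{f,\Gamma}=\|V_{\mathrm{MC}}-V_{\mathrm{TD}}\|_{L^2(\nu)}$. Order one with $\Gamma\in(0,1)$ gives the GVD of Koepernik et al., weighted by visitation.

**Large environments.** We consider effective MDPs indexed by a size $L\to\infty$. Their observation sets $\Omega_L$ lie in one compact metric space $\mathcal X$. An integer $M=M_L\to\infty$ measures the time needed to cross the environment.

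> **Definition 1.** The family has *(spectral) dimension* $d>0$ if, for some $\beta>0$ and positive constants independent of $L$:
>
> (D1) $c\le|\Omega_L|\,\nu(x)\le C$ on $\Omega_L$, and every ball of radius $\rho\ge M^{-1/\beta}$ has $\nu$-measure at most $C\rho^{d\beta/2}$.
>
> (D2) $q_n\le C\big(1+\frac{M}{n+1}\big)^{d/2}$ for all $n\ge0$, and $q_n\ge c$ for $n\ge M$.
>
> (D3) $\mathbb E_{\mathrm{TD}}[\operatorname{dist}(\omega_0,\omega_n)^m]\le C_m(n/M)^{m/\beta}$ for all $m,n\ge1$.

> **Example 1** (Gridworlds). Consider the lazy nearest-neighbour walk on the periodic grid $(L^{-1}\mathbb Z/\mathbb Z)^d$. The usual Gaussian bounds show that it has dimension $d$, with $M=L^2$ and $\beta=2$.

> **Example 2** (Fractal mazes). Let $b\ge2$ and let $\ell\ge3$ be odd. Divide $[0,1]^b$ into $\ell^b$ cubes and keep the $N=2^{b-1}(\ell-1)+1$ cubes on the main diagonals. Repeat $L$ times, then join the centre of each remaining cube to its corners. The result is a Vicsek tree. Put $\alpha=\log N/\log\ell$ and $\beta=\alpha+1$.
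>
> On an infinite bounded-degree tree with volume growth $\asymp r^\alpha$, the lazy walk satisfies upper and lower bounds of the form $Cn^{-\alpha/\beta}\exp\{-c(r^\beta/n)^{1/(\beta-1)}\}$ at distance $r\le n$ (Barlow et al., 2005). Folding the infinite Vicsek tree by reflections transfers these bounds to the finite one. Hence two independent lazy walkers on the finite tree satisfy Definition 1 with $M=(N\ell)^L$ and $d=4\alpha/(\alpha+1)$. These dimensions are dense in $[2,4]$.

**Certifying an effective MDP.** Write $X_t=\omega_{\lfloor tM\rfloor}$. A *test of order $k$* consists of continuous maps $f\colon\mathcal X\to\mathbb R^k$ and $A\colon\mathcal X\to\mathbb R^{k\times k}$, together with a number $\kappa>\sup\|A\|$. At size $L$ it uses the feature $f/M$ and the discount $\Gamma=\exp((A-\kappa I)/M)$, so its horizon is comparable to the crossing time.

> **Definition 2.** Order $k$ *certifies* a family if the following holds for every sequence of POMDPs with these effective MDPs. Whenever the discrepancy of each test of order $k$ tends to zero,
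> $$\mathbb E_{\mathrm{MC}}F(X_{t_1},\dots,X_{t_n})-\mathbb E_{\mathrm{TD}}F(X_{t_1},\dots,X_{t_n})\longrightarrow0\tag{1}$$
> for all $n$, all times $t_i\ge0$ and all continuous $F$.

For gridworlds, (1) says that the actual observations converge to Brownian motion in finite-dimensional distributions.

**Theorem 1** (Dimension threshold). *Fix a family of dimension $d$ and an order $k\ge1$.*

*(a) If $k(d-2)>2$, then order $k$ certifies the family. For gridworlds this also holds when $k(d-2)=2$.*

*(b) If $k(d-2)<2$, there are finite POMDPs with these effective MDPs for which (1) fails, although $\Lambda_{f,\Gamma}=0$ for every $L$ and all $f,\Gamma$ of order $k$.*

This gives the following values.

| Effective MDP | Least certifying order |
|---|---|
| Gridworld, $d\ge4$ | $1$ |
| Gridworld, $d=3$ | $2$ |
| Any family with $d\le2$ | none |
| Any family with $d>2$ and $2/(d-2)\notin\mathbb Z$ | $\lceil 2/(d-2)\rceil$ |

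By the two examples, every positive integer occurs. For instance, two walkers in the planar maze with $\ell=3$ have $d\approx2.38$ and need exactly six coupled value functions.

## 4 Detecting Partial Observability with Few Value Functions

Along a continuous path, a product of discounts becomes the ordered exponential $U^A_{s,t}$, defined by
$$\partial_tU^A_{s,t}=U^A_{s,t}A(X_t),\qquad U^A_{s,s}=I.$$
Theorem 1(a) rests on the next result, in which neither law is assumed to be Markov.

**Theorem 2** (Multiplicity). *Let $P,Q$ be laws on $C([0,T],\mathcal X)$. Assume that under $Q$:*

*(i) almost surely, no point is visited at more than $k$ times;*

*(ii) for each fixed $t$, almost surely, the point $X_t$ is visited only at time $t$.*

*Suppose that, for all $s<t$ and all continuous $g,h\colon\mathcal X\to\mathbb R$ and $A\colon\mathcal X\to\mathbb R^{k\times k}$,*
$$\mathbb E_P\big[g(X_s)U^A_{s,t}h(X_t)\big]=\mathbb E_Q\big[g(X_s)U^A_{s,t}h(X_t)\big].\tag{2}$$
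*Then $P=Q$. If $k\ge2$, it suffices to assume (2) for $s=0$, $t=T$ and $h=1$.*

The idea is to cut the path into $n$ pieces and let the discount run an automaton that tracks the current piece. This appears to need $n$ states. However, at most $k$ pieces pass through any location, so the location and one of $k$ colours identify the piece. Colours can be reassigned as the path moves. Appendix A.2 gives the proof.

## 5 Hiding Partial Observability in Revisited Places

Suppose an agent travels from $x$ to $y$, returns to $x$, and travels to $y$ again. No scalar discount can tell which of the two outward trips came first. The next lemma produces a similar ambiguity for every $k$ while visiting each place only $k+1$ times.

**Lemma 3** (Rerouting). *For every $k$ there is a directed graph with edges $1,\dots,R$ such that:*

- *one edge leaves a source, one edge enters a sink, and every other vertex (a "junction") has in-degree and out-degree $k+1$;*
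- *there are reals $a_\tau$, not all zero, indexed by the Eulerian trails $\tau$ from source to sink, with*
$$\sum_\tau a_\tau B_{\tau(1)}\cdots B_{\tau(R)}=0\qquad\text{for all }B_1,\dots,B_R\in\mathbb R^{k\times k}.\tag{3}$$

*Proof.* The de Bruijn graph of degree $k+1$ with $v=(k+1)^s$ vertices has $((k+1)!)^v/((k+1)v)$ Eulerian circuits (van Aardenne-Ehrenfest & de Bruijn, 1951). Cut one edge in two to create the source and the sink. Circuits become trails, and $R=(k+1)v+1$.

At each junction $w$, a trail matches incoming to outgoing edges. This defines an operator $\Pi_{\tau,w}$ that permutes the factors of $(\mathbb R^k)^{\otimes(k+1)}$. The product along $\tau$ is obtained by contracting $\bigotimes_eB_e$ with $\bigotimes_w\Pi_{\tau,w}$, using a contraction that does not depend on $\tau$.

The signed sum of all $(k+1)!$ permutation operators vanishes, because $\bigwedge^{k+1}\mathbb R^k=0$. So the tensors $\bigotimes_w\Pi_{\tau,w}$ span a space of dimension at most $((k+1)!-1)^v$. For large $s$ this is smaller than the number of trails. Any linear relation among the tensors gives (3). □

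When $k(d-2)<2$, the effective MDP realizes this graph at large scale with probability bounded below. The route taken through it then carries a hidden bit. We correlate three consecutive such bits, as in the Parity Check of Allen et al. (2024). A time window has only two ends, so it contains or avoids at least one of the three bits entirely. In both cases the correlation cancels. Appendix A.4 gives the construction.

## 6 Related Work

**Value discrepancies.** The closest result is Theorem 6 of Koepernik et al. (2025), whose Lemmas 10 and 11 isolate the role of unordered observations. Theorem 1 concerns tasks outside its bounded-length hypothesis. Predictions that bootstrap from one another appear in TD networks (Sutton & Tanner, 2005) and GVF networks (Schlegel et al., 2021).

**Matrix transforms of paths.** Chevyrev & Lyons (2016) determine the law of a path signature from unitary developments of *all* sizes. Tlas (2013) shows that one semisimple group distinguishes *individual* $C^1$ curves up to thin homotopy. Theorem 2 determines laws with one fixed matrix size. The usual Stone–Weierstrass argument does not apply here, since multiplying matrix coefficients increases the size. The antisymmetrizer relation used in Lemma 3 is classical (Procesi, 1976).

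**Imitations and occupation measures.** Non-Markov processes can satisfy the Chapman–Kolmogorov equations (Feller, 1959), and continuous Markov martingales can imitate Brownian marginals (Beiglböck et al., 2021). Our examples match all ordered $k\times k$ products on every window. Warren & Yor (1998) and Pemantle et al. (2001) study what occupation measures reveal about Brownian paths. Our scalar threshold reflects the classical double-point dichotomy of Dvoretzky et al. (1950), and our moment estimates follow the standard method for multiple points.

## 7 Conclusion

In a diffusive environment, spectral dimension sets the number of coupled value functions needed to detect large-scale partial observability. Our guarantee is asymptotic, concerns a fixed policy, and does not address dependence at the scale of single steps. The counterexamples use very many hidden states. Convergence rates remain open, as does the boundary case $k(d-2)=2$ outside gridworlds.

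## References

C. Allen et al. Mitigating partial observability in sequential decision processes via the lambda discrepancy. *NeurIPS*, 2024.

M. T. Barlow, T. Coulhon, and T. Kumagai. Characterization of sub-Gaussian heat kernel estimates on strongly recurrent graphs. *Comm. Pure Appl. Math.*, 58, 2005.

M. Beiglböck, G. Lowther, G. Pammer, and W. Schachermayer. Faking Brownian motion with continuous Markov martingales. arXiv:2109.12927, 2021.

I. Chevyrev and T. Lyons. Characteristic functions of measures on geometric rough paths. *Ann. Probab.*, 44, 2016.

A. Dvoretzky, P. Erdős, and S. Kakutani. Double points of paths of Brownian motion in $n$-space. *Acta Sci. Math. (Szeged)*, 12, 1950.

A. Dvoretzky, P. Erdős, S. Kakutani, and S. J. Taylor. Triple points of Brownian paths in 3-space. *Proc. Cambridge Philos. Soc.*, 53, 1957.

W. Feller. Non-Markovian processes with the semigroup property. *Ann. Math. Statist.*, 30, 1959.

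P. Koepernik, R. Y. Tao, R. Parr, G. Konidaris, and C. Allen. General value discrepancies mitigate partial observability in reinforcement learning. 2025.

W. G. Madow. On the theory of systematic sampling, II. *Ann. Math. Statist.*, 20, 1949.

P. Mörters and Y. Peres. *Brownian Motion*. Cambridge University Press, 2010.

R. Pemantle, Y. Peres, J. Pitman, and M. Yor. Where did the Brownian particle go? *Electron. J. Probab.*, 6, 2001.

C. Procesi. The invariant theory of $n\times n$ matrices. *Adv. Math.*, 19, 1976.

M. Schlegel et al. General value function networks. *J. Artif. Intell. Res.*, 70, 2021.

R. S. Sutton and B. Tanner. Temporal-difference networks. *Advances in Neural Information Processing Systems 17*, 2005.

T. Tlas. On the holonomic equivalence of two curves. arXiv:1311.6611, 2013.

T. van Aardenne-Ehrenfest and N. G. de Bruijn. Circuits and trees in oriented linear graphs. *Simon Stevin*, 28, 1951.

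J. Warren and M. Yor. The Brownian burglar: conditioning Brownian motion by its local time process. *Séminaire de Probabilités XXXII*, 1998.

## Appendix A. Proof Details

### A.1 Setup

Constants $c,C>0$ may change between lines and never depend on $L$. We write $[k]=\{1,\dots,k\}$ and let $e_1,\dots,e_k$ be the standard basis. Dyadic chaining applied to (D3), with $m>\beta$, gives for every $\rho>0$
$$\lim_{\delta\to0}\ \sup_L\ P_{\mathrm{TD}}\Big(\max_{n\le\delta M}\operatorname{dist}(\omega_0,\omega_n)\ge\rho\Big)=0.\tag{4}$$

### A.2 Proof of Theorem 2

Rescale time so that $T=1$. We first assign the colours by laying intervals end to end, as in systematic sampling (Madow, 1949).

**Lemma 4.** *Let $O_1,\dots,O_n\subset\mathcal X$ be closed, with no point in more than $k$ of them. There are $\varepsilon>0$ and Borel maps $c_i\colon O_i\to[k]$ such that $c_i(y)\ne c_j(y')$ whenever $i\ne j$ and $\operatorname{dist}(y,y')<\varepsilon$.*

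*Proof.* By compactness there is $\delta>0$ such that no point is within $\delta$ of $k+1$ of the sets. Define
$$S_i(y)=\frac{k+1}{k}\sum_{j\le i}\big(1-\operatorname{dist}(y,O_j)/\delta\big)_+\ \in[0,k+1].$$
For $y\in O_i$, the interval $[S_{i-1}(y),S_i(y)]$ has length $1+1/k$. Let $c_i(y)$ be the integer nearest its midpoint, rounding ties down. This integer is at least $1/(2k)$ from both ends, so it belongs to $[k]$. For $i<j$,
$$c_j(y')-c_i(y)\ge S_i(y')-S_i(y)+1/k.$$
By uniform continuity, the right side is positive when $y$ and $y'$ are sufficiently close. □

**Lemma 5.** *Assume (2) for $s=0$, $t=1$ and $h=1$. Let $u_1,\dots,u_N$ be independent uniform times, independent of $X$. For bounded Borel maps $g\colon\mathcal X\to\mathbb R^k$ and $B_j\colon\mathcal X\to\mathbb R^{k\times k}$, the variable*
$$g(X_0)^\top\Big(\overrightarrow{\prod_j}\,B_j(X_{u_j})\Big)(1,\dots,1)^\top\tag{5}$$
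*has the same mean under $P$ and $Q$. Here the factors are ordered by increasing $u_j$.*

*Proof.* For continuous maps, take $A=\sum_jz_jB_j$ in the absolutely convergent series
$$U^A_{0,1}=\sum_{m\ge0}\int_{0<s_1<\dots<s_m<1}A(X_{s_1})\cdots A(X_{s_m})\,ds.$$
The coefficient of $z_1\cdots z_N$ is the ordered product in (5), averaged over the $u_j$. Comparing coefficients in (2) proves this case.

When all maps but one are fixed, the mean of (5) integrates the entries of the remaining map against finite signed measures. So the equality extends to bounded Borel maps, one map at a time. □

*Proof of Theorem 2 for $k\ge2$.* Let $t_1,\dots,t_{n-1}$ be independent uniform times, and put $t_0=0$ and $t_n=1$. Call a tuple $O=(O_1,\dots,O_n)$ as in Lemma 4 *admissible*, and define
$$\mathcal E(O)=\{t_1<\dots<t_{n-1},\text{ and }X([t_{i-1},t_i])\subset O_i\text{ for all }i\}.$$

*Step 1: the law of $Z=(X_{t_1},\dots,X_{t_{n-1}})$, restricted to $\mathcal E(O)$, is the same under $P$ and $Q$.*

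Let $D_{i,a}$ be the open $\varepsilon/2$-neighbourhood of $\{y\in O_i:c_i(y)=a\}$. For a fixed colour $a$, these sets are pairwise disjoint. Define
$$B(y)_{ab}=\sum_i\mathbf 1\{y\in D_{i,a}\cap O_i,\ c_i(y)=b\},$$
$$J_i(y)_{ab}=\mathbf 1\{y\in D_{i,a}\cap O_{i+1},\ c_{i+1}(y)=b\}.$$
Set $g(y)=e_{c_1(y)}$ on $O_1$ and $g(y)=0$ elsewhere.

Apply Lemma 5 with the map $h_iJ_i$ at time $t_i$, where $h_i$ is a bounded Borel scalar function, and with $B$ at $N$ further uniform times. The matrices $B$ and $J_i$ have entries in $\{0,1\}$, with at most one $1$ per row. So for every path, (5) equals $I_N\prod_ih_i(X_{t_i})$ with $I_N\in\{0,1\}$.

Almost surely, for all large $N$, successive sampled positions starting from $X_0$ are less than $\varepsilon/2$ apart. Read the product from the left. Suppose that after a sample $y\in O_i$ the row vector is $e_a^\top$, where $a=c_i(y)$. The next sample $y'$ lies in $D_{i,a}$ and in no other $D_{j,a}$. Therefore:

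- $B(y')$ gives $e_{c_i(y')}^\top$ if $y'\in O_i$, and zero otherwise;
- $J_j(y')$ gives $e_{c_{i+1}(y')}^\top$ if $j=i$ and $y'\in O_{i+1}$, and zero otherwise.

Thus $I_N=1$ exactly when the $t_i$ are increasing and all samples from $[t_{i-1},t_i)$ lie in $O_i$, counting time $0$ as a sample. The sets $O_i$ are closed and the sample times become dense, so $I_N\to\mathbf 1_{\mathcal E(O)}$. Bounded convergence completes the step.

*Step 2: removing the restriction.* The events $\mathcal E(O)$ are closed under intersection. By inclusion–exclusion and monotone convergence, Step 1 extends to their countable unions.

Let $\mathcal E$ be the union over admissible tuples whose members are finite unions of closed balls, with rational radii and centres in a fixed countable dense set. Condition on $t_1<\dots<t_{n-1}$. Under $Q$, each $X_{t_i}$ lies in at most $2\le k$ of the pieces $X([t_{j-1},t_j])$, by (ii). Every other point lies in at most $k$ pieces, by (i). By compactness, the pieces have an admissible cover of the chosen form.

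So $\mathcal E$ has conditional probability one under $Q$. Equality of total masses gives the same under $P$. Hence the path sampled at uniform order statistics has the same law under $P$ and $Q$. As $n\to\infty$, the $\lceil un\rceil$-th order statistic tends to $u$ in probability, for each $u\in(0,1)$. Continuity of paths now gives $P=Q$. □

*Proof of Theorem 2 for $k=1$.* Let $\mu_{s,t}=\int_s^t\delta_{X_u}\,du$. Here $U^A_{s,t}=\exp\int A\,d\mu_{s,t}$. By Stone–Weierstrass, (2) implies that $(X_s,\mu_{s,t},X_t)$ has the same law under $P$ and $Q$.

An injective path is determined by this triple: its range is an arc, and time is the mass accumulated from its start. By the Lusin–Souslin theorem, triples of injective paths form a Borel set on which the inverse map is Borel.

So $P$-almost surely, for all rational $s<t$, the set $X([s,t])$ is an arc with distinct ends $X_s$ and $X_t$. Identify $X([0,1])$ with an interval whose left end is $X_0$. Then $X_t=\max_{u\le t}X_u$, and $X$ is constant on no interval. Thus $X$ is injective under $P$ as well, and the inverse map gives $P=Q$. □

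### A.3 Proof of Theorem 1(a)

Assume that the discrepancy of every test tends to zero. It suffices to prove (1) along a further subsequence of any given subsequence.

*Step 1: limits exist.* For continuous $g\colon\mathcal X\to\mathbb R$, the quantities
$$\mathbb E_\bullet[g(\omega_0)V_\bullet(\omega_0)]=\frac1M\sum_{n\ge0}e^{-\kappa n/M}\,\mathbb E_\bullet\big[g(X_0)U^A_{0,n/M}f(X_{n/M})\big]\tag{6}$$
differ by $o(1)$ between MC and TD. For continuous scalar $h$, let $r_\bullet(n)=\|h(\omega_n)-h(\omega_0)\|_{L^2(P_\bullet)}$. We claim that
$$\lim_{\delta\to0}\ \limsup_L\ \max_{n\le\delta M}r_\bullet(n)=0.\tag{7}$$

For TD this follows from (4). For MC, expand the square and use (6) with $A=0$, $g=h$ and $f=he_1$. This gives
$$\frac\kappa M\sum_ne^{-\kappa n/M}\big(r_{\mathrm{MC}}(n)^2-r_{\mathrm{TD}}(n)^2\big)\to0.$$
Take $\kappa=1/\delta$. It follows that the average of $r_{\mathrm{MC}}^2$ over $[0,2\delta M]$ vanishes in the iterated limit of (7). Stationarity gives $r_{\mathrm{MC}}(n)\le r_{\mathrm{MC}}(j)+r_{\mathrm{MC}}(n+j)$. Averaging over $j\le\delta M$ proves (7).

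By compactness of $\mathcal X$, pass to a subsequence along which both processes converge in finite-dimensional distributions at rational times. By (7), the convergence extends to all times. The limits, $P$ for MC and $Q$ for TD, are stationary and continuous in probability.

*Step 2: the limits satisfy (2).* Take $A=0$ in (6). Uniqueness of Laplace transforms shows that $P$ and $Q$ have the same two-time marginals. By (D3), both therefore satisfy
$$\mathbb E\operatorname{dist}(X_s,X_t)^m\le C_m|t-s|^{m/\beta}.$$
By Kolmogorov's criterion, we may take their paths to be locally Hölder of every exponent below $1/\beta$.

For two paths $X,X'$, Gronwall's inequality gives
$$\|U^A_{0,t}(X)-U^A_{0,t}(X')\|\le e^{t\sup\|A\|}\int_0^t\|A(X_s)-A(X'_s)\|\,ds.$$
Take $X'_s=X_{\delta\lfloor s/\delta\rfloor}$. Then $U^A_{0,t}(X')$ is a continuous function of finitely many observations, and (7) controls the error. So the expectations in (6) converge to their counterparts under $P$ and $Q$.

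They are bounded by $Ce^{t\sup\|A\|}$. Dominated convergence shows that their limiting Laplace transforms agree for all $\kappa>\sup\|A\|$. Uniqueness, continuity in $t$ and stationarity yield (2).

*Step 3: $Q$ satisfies (i) and (ii).* Let $t_0<\dots<t_j$ be separated by at least $\eta>0$. The Markov property of $P_{\mathrm{TD}}$, (D1), (D2) and the portmanteau theorem give
$$Q\big(\operatorname{dist}(X_{t_0},X_{t_i})<\rho\text{ for all }i\big)\le C_\eta\,\rho^{jd\beta/2}.$$

Fix $\theta<1/\beta$. Suppose that a point is visited at $k+1$ times in $[0,T]$, separated by at least $2\eta$. By Hölder continuity with an exponent above $\theta$, for all small $\delta$ the displayed event holds with $j=k$ and $\rho=\delta^\theta$ at some multiples of $\delta$. A union bound gives probability at most
$$C\delta^{\theta kd\beta/2-(k+1)}.$$
If $k(d-2)>2$, this tends to zero for $\theta$ near $1/\beta$. Letting $\eta\to0$ proves (i).

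The same argument with $j=1$ and one time fixed gives the bound $C\delta^{\theta d\beta/2-1}$. This proves (ii) whenever $d>2$.

The remaining gridworld cases are $(d,k)=(4,1)$ and $(3,2)$. There $Q$ is Brownian motion on the torus, by Donsker's theorem. In both cases, $k+1$ independent Brownian paths in $\mathbb R^d$ with distinct starting points almost surely have no common point (Dvoretzky et al., 1950; 1957; see Mörters & Peres, 2010, Section 9.1).

The pieces of $X$ on $k+1$ disjoint compact rational intervals have a joint law that is absolutely continuous with respect to independent Brownian pieces with uniform starts. Lift these to $\mathbb R^d$ and take the countable union over integer translates and choices of intervals. This proves (i).

Theorem 2 now gives $P=Q$ on every $[0,T]$, which proves (1). □

### A.4 Proof of Theorem 1(b)

Assume $k(d-2)<2$. It suffices to construct the POMDPs along a subsequence, using the effective MDP itself at the other sizes. We may therefore assume that $\nu$ converges weakly. By (D1), its limit has no atoms and hence has infinite support.

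Take the graph of Lemma 3, with $v$ junctions and $R-1=(k+1)v$. Normalize so that $\sum_\tau|a_\tau|=1$ and $a_{\tau^*}>0$ for some trail $\tau^*$. Put $H=(3R+1)M$.

**Lemma 6** (Hidden bit). *There are $c_0>0$ and a fixed continuous function $\psi=\psi(X_2,X_5,\dots,X_{3R-1})\in[0,1]$ with the following property. For all large $L$, some function $\sigma(\omega_0,\dots,\omega_H)\in[-1,1]$ satisfies*
$$\mathbb E_{\mathrm{TD}}[\sigma\,\Gamma(\omega_0)\cdots\Gamma(\omega_{H-1})\mid\omega_0,\omega_H]=0\quad\text{for all }\Gamma\colon\Omega_L\to\mathbb R^{k\times k},\tag{8}$$
$$\mathbb E_{\mathrm{TD}}[\sigma\psi\mid\omega_0,\omega_H]\ge c_0.\tag{9}$$

*Proof.* Choose $R$ disjoint closed balls, one for each edge, centred in the support of the limit of $\nu$. By (4), there is $\varepsilon\in(0,1/R]$ such that, for large $L$, the stationary chain stays in any given one of them for $\lfloor R\varepsilon M\rfloor$ steps with probability at least $c$.

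Let $\chi_e\colon\mathcal X\to[0,1]$ be continuous, equal to $1$ on ball $e$ and to $0$ on the others. Set
$$\psi=\prod_{j=1}^R\chi_{\tau^*(j)}(X_{3j-1}).$$
Fix the endpoints $\omega_0,\omega_H$ and work under the corresponding bridge law of $P_{\mathrm{TD}}$. All bounds below are uniform in the endpoints. Write $W=|\Omega_L|$.

*Configurations.* A configuration $\xi$ assigns an observation to every vertex, with $\omega_0$ at the source and $\omega_H$ at the sink. It also assigns to each edge a path, called a leg, from the observation at its tail to that at its head. Each leg has length in $[3M,(3+\varepsilon)M]$, except the leg entering the sink. That leg makes the total length $H$, so its length lies in $[3M,4M]$.

Concatenating the legs along a trail $\tau$ gives a trajectory $\xi_\tau$. Its bridge probability $p(\xi)$ does not depend on $\tau$, since every trail uses the same transitions.

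Call $\xi$ *tagged* if each leg $e$ lies in ball $e$ at all of its steps in $[(2-R\varepsilon)M,2M]$. The $j$-th leg of $\xi_\tau$ starts within $R\varepsilon M$ steps after time $3(j-1)M$. Hence, for tagged $\xi$,
$$\psi(\xi_\tau)=\mathbf 1\{\tau=\tau^*\}.\tag{10}$$

*First moment.* At least $M$ steps precede and follow the constrained part of each leg. By (D1) and (D2), tagged legs with given ends and length therefore have total probability at least $c/W$. Conditioning on $\omega_H$ divides by a number comparable to $1/W$. Summing over junction observations and leg lengths gives
$$\sum_{\xi\text{ tagged}}p(\xi)\ge c_1\mu,\qquad\text{where }\mu=W^v(M/W)^{R-1}.\tag{11}$$

*Second moment.* Let $N_\tau(\omega)=\#\{\xi:\xi_\tau=\omega\}$. Given $\omega$, such a configuration is determined by its cut times $t_j\in[3jM,(3j+1)M]$ for $1\le j<R$.

Consider two sets of cut times $t_j,t'_j$, with junction observations $y_w,y'_w$. Each of the $R$ gaps before, between and after the cut intervals has length at least $M$, and contributes at most $C/W$. If $\tau$ reaches junction $w$ after $j$ edges, the passage between $t_j$ and $t'_j$ contributes at most
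$$\frac CW\big(q_{|t_j-t'_j|}(y_w,y'_w)+q_{|t_j-t'_j|}(y'_w,y_w)\big).$$
Put $G(y,y')=\sum_{n=0}^M\big(q_n(y,y')+q_n(y',y)\big)$. Each junction is reached $k+1$ times. Summing over times and observations, and normalizing the bridge, gives
$$\mathbb E N_\tau^2\le C\Big(\frac M{W^2}\Big)^{R-1}\Big(\sum_{y,y'}G(y,y')^{k+1}\Big)^v.$$

With norms taken under $\nu\otimes\nu$, we have $\|q_n\|_1=1$. Minkowski's inequality and (D2) give
$$\|G\|_{k+1}\le2\sum_{n=0}^M\|q_n\|_\infty^{k/(k+1)}\le C\sum_{n=0}^M\Big(\frac M{n+1}\Big)^{dk/(2k+2)}\le CM.$$
The last step uses $dk<2k+2$, which is our hypothesis. Hence $\sum_{y,y'}G^{k+1}\le CW^2M^{k+1}$, and so $\mathbb EN_\tau^2\le C\mu^2$.

*Truncation.* Call $\xi$ *good* if it is tagged and $N_\tau(\xi_\tau)\le K\mu$ for every $\tau$. The configurations violating this bound for a given $\tau$ have total weight
$$\mathbb E[N_\tau\mathbf 1\{N_\tau>K\mu\}]\le C\mu/K.$$
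By (11), for a large constant $K$ the good configurations have weight at least $c_1\mu/2$. Define
$$\sigma(\omega)=\frac1{K\mu}\sum_\tau a_\tau\,\#\{\xi\text{ good}:\xi_\tau=\omega\}.$$
Then $|\sigma|\le1$, and every trajectory functional $F$ satisfies
$$\mathbb E[\sigma F]=\frac1{K\mu}\sum_{\xi\text{ good}}p(\xi)\sum_\tau a_\tau F(\xi_\tau).$$

For the product in (8), let $B_e$ be the product of $\Gamma$ along leg $e$, omitting its last point. The inner sum then vanishes by (3). For $F=\psi$, the inner sum equals $a_{\tau^*}$ by (10). This gives (9) with $c_0=a_{\tau^*}c_1/(2K)$. □

*Proof of Theorem 1(b).*

*Step 1: the POMDP.* Let $\sigma_i$ and $\psi_i$ be the functions of Lemma 6 evaluated on the section $[iH,(i+1)H]$. Define a law $P^0$ by requiring, for every $J$, that its density with respect to $P_{\mathrm{TD}}$ on $[0,3JH]$ be
$$\prod_{j<J}\big(1+\sigma_{3j}\sigma_{3j+1}\sigma_{3j+2}\big).\tag{12}$$

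Under $P_{\mathrm{TD}}$, the sections are independent given their endpoints. Each $\sigma_i$ has conditional mean zero, by (8) with $\Gamma=I$. So these densities are consistent and preserve the law of the endpoints, and $P^0$ is invariant under a shift by $3H$.

Let $P_{\mathrm{MC}}$ be $P^0$ shifted by an independent uniform $u\in\{0,\dots,3H-1\}$. This is the stationary observation law of a finite POMDP with one action. Its hidden state consists of the current block of $3H$ steps and the position within it. Each new block is drawn given the endpoint of the previous one.

*Step 2: all discrepancies vanish.* Fix $s\le t$ and consider
$$g(\omega_s)\,\Gamma(\omega_s)\cdots\Gamma(\omega_{t-1})f(\omega_t).\tag{13}$$
Every nonconstant term in the expansion of (12) involves at least three sections. At most two of these have $s$ or $t$ in their interior. So some section either lies inside $[s,t]$ or has interior disjoint from it.

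Condition on all observations outside the interior of that section. The term's contribution to the mean of (13) is zero by (8), applied to $\Gamma$ in the first case and to $I$ in the second.

Thus (13) has the same mean under $P^0$, $P_{\mathrm{MC}}$ and $P_{\mathrm{TD}}$. Taking $t=s+1$ shows that the effective MDP is the prescribed one. Summing over $t$ gives $V_{\mathrm{MC}}=V_{\mathrm{TD}}$.

*Step 3: the laws differ at large scale.* Let $\Psi_s$ be $\psi_0\psi_1\psi_2$, shifted by $s$ steps, minus its mean under $P_{\mathrm{TD}}$. By (9) and conditional independence, $\mathbb E^0\Psi_0\ge c_0^3$.

For $u\le M$, the variable $\Psi_u$ depends only on the first block, where (12) is at most $2$. By (4), there is therefore a fixed $\delta\in(0,1)$ such that $\mathbb E^0\Psi_u\ge c_0^3/2$ for all $u\le\delta M$. Put
$$F=\Big(\frac1J\sum_{j<J}\Psi_{3jH}\Big)^2.$$
Conditioning on the shift $u$ and using Jensen's inequality gives
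$$\mathbb E_{\mathrm{MC}}F\ge\frac{\delta}{3(3R+1)}\cdot\frac{c_0^6}{4}\qquad\text{for every }J.$$

Under $P_{\mathrm{TD}}$, the bound $q_M\ge c$ makes the covariances of the $\Psi_{3jH}$ decay geometrically. Hence $\mathbb E_{\mathrm{TD}}F\le C/J$.

Fix a large $J$ and pass to a subsequence along which the centring constant converges. Up to a uniform $o(1)$ error, $F$ is then a fixed continuous function of $X$ at finitely many integer times. Its two expectations stay apart, so (1) fails. □
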